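# Gradient Temporal-Difference Learning Can Follow Arbitrary Dynamics with a Single Smooth Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that nonlinear GTD2 and nonlinear TDC, the gradient temporal-difference algorithms of Maei et al. (2009), need not converge with smooth value function approximators. The convergence theorems for these algorithms, and the finite-time bounds obtained since, assume that the Gram matrix of the approximator's gradients is nonsingular on the whole parameter set. Neural networks violate this assumption, which was introduced as a convenience. We prove that it cannot be removed, even when it fails only on a set of measure zero. The singular set can attract the iterates, and near it either algorithm can follow any prescribed vector field, to any accuracy, forever. This happens on-policy, for every discount factor, with a single GELU or SiLU neuron, and for all power-law step sizes that the original theorems allow. The Markov chain is reversible, so ordinary TD(0) is a true gradient method on the same problem. Four weights suffice for a perpetual cycle. The cause is an oscillation on a third timescale, between the two that the algorithms are designed to have. We derive the differential equation that replaces the gradient flow in this regime.

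## 1 Introduction

We study policy evaluation with a nonlinear approximation of the value function. The standard method, temporal-difference (TD) learning (Sutton, 1988), can diverge in this setting even with on-policy samples (Tsitsiklis & Van Roy, 1997). Building on the linear algorithms of Sutton et al. (2009), Maei et al. (2009) proposed nonlinear GTD2 and nonlinear TDC as a remedy. Both descend the Bellman error projected onto the tangent space of the approximator, and both are known to converge if the Gram matrix $\mathbb E[\nabla V_\theta\nabla V_\theta^\top]$ is nonsingular at every admissible $\theta$. Maei et al. remark, on introducing this assumption, that it can be lifted, and their abstract states the guarantee for any smooth approximator. The later finite-time analyses (Xu & Liang, 2021; Wang et al., 2021) retain it as a uniform eigenvalue bound.

For linear approximators, singular matrices can be accommodated (Yu, 2017; Ghiassian et al., 2020; Na & Lee, 2026). The nonlinear case differs because the rank depends on $\theta$. In a neural network it drops when, for example, two hidden units coincide or an output weight vanishes. One might expect a noisy algorithm to miss such points, or at worst to stop at one. We ask what the algorithms actually do there.

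The answer is that they can do anything. For any vector field with a trapping region, we construct an on-policy problem and a single neuron for which the algorithm follows that field, from an open set of initial weights and with probability arbitrarily close to one. The theorems of Maei et al. are not contradicted, but their nonsingularity hypothesis turns out to be indispensable.

The closest results concern gradient descent-ascent, of which GTD2 is an instance. With a concave inner problem over a bounded set, enough timescale separation yields approximate stationary points (Lin et al., 2020). Cycles are known when the separation is insufficient (Ha, 2026). In our examples the inner problem is a concave quadratic and the separation tends to infinity. Chae et al. (2024) found that a degenerate inner Hessian gives the linearization at an equilibrium imaginary eigenvalues of the order of the square root of the step-size ratio. Our third timescale is theirs. What we add is a nonlinear, stochastic analysis of a sustained oscillation on that timescale and of the force it exerts on the other weights. Universality statements of our kind go back to Smale (1976) for competing species; see Andrade et al. (2021) for learning in games.

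The proof has three ingredients. First, near a loss of rank, a weight and its auxiliary weight rotate around each other with a slowly varying amplitude. Second, this amplitude determines what fraction of one state's Bellman error the algorithm responds to, and feedback ties that fraction to a function of the remaining weights. We establish this with perturbed test functions (Kushner & Yin, 2003) and occupation measures (Artstein & Vigodner, 1996). Third, a sum of gradients with variable coefficients can represent any vector field, and one neuron can supply the required terms.

Section 2 fixes notation and Section 3 recalls the algorithms. Section 4 states the results, Section 5 derives the limiting equation, and Section 6 gives the construction.

## 2 Notation and Background

With the policy fixed, a finite Markov decision process reduces to a transition matrix $P$, a reward function $R$ and a discount factor $\gamma\in(0,1)$. We work in a setting that is favorable to TD methods.

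**Assumption A1** The chain is irreducible, with stationary distribution $d$, and reversible: $W(s,s')=d(s)P(s,s')$ is symmetric. The transitions $(s_k,s'_k)$ are independent with law $W$.

For a smooth approximator $V_\theta$ and a transition $(s,s')$, put $\phi=\nabla V_\theta(s)$, $\phi'=\nabla V_\theta(s')$ and $\delta=R(s)+\gamma V_\theta(s')-V_\theta(s)$. A subscript $k$ indicates evaluation at step $k$, and superscripts denote coordinates. We write $\Delta A_k=A_{k+1}-A_k$, and $\mathbb E_k$ for expectation given the transitions before step $k$.

The algorithms use step sizes $\alpha_k,\beta_k>0$. Let $\epsilon_k=\alpha_k/\beta_k$ and $\ell_k=\frac12\log(\epsilon_k/\epsilon_{k+1})$.

**Assumption A2** We have $\sum\alpha_k=\infty$ and $\sum\beta_k^2<\infty$. The ratio $\epsilon_k$ decreases to zero, and $\ell_k/\alpha_k$ converges to some $L\in[0,1]$.

This covers $\alpha_k=k^{-a}$ and $\beta_k=k^{-b}$ for all $\frac12<b<a\le1$. We start the algorithms at an index $k_0$. An event holds *with high probability* if its probability tends to one as $k_0\to\infty$, uniformly over the stated initial points. Our events concern the entire infinite trajectory.

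Given a sequence $x_k$, let $\bar x$ be the piecewise linear function with value $x_k$ at time $\sum_{l<k}\alpha_l$. A *limit path* of $x_k$ is a locally uniform limit on $\mathbb R$ of $\bar x(t_i+\cdot)$, for some $t_i\to\infty$. If $x_k$ is bounded and $\Delta x_k=O(\alpha_k)$, then every sequence $t_i\to\infty$ has a subsequence that yields a limit path.

## 3 Gradient TD algorithms with nonlinear function approximation

TD(0) uses the update $\Delta\theta_k=\alpha_k\delta_k\phi_k$. Under A1 it is a stochastic gradient method for every approximator (Ollivier, 2018), since the symmetry of $W$ gives $\mathbb E[\delta\phi]=\nabla\mathcal E$, where

$$\mathcal E(\theta)=\sum_s d(s)\big(R(s)-\tfrac12V_\theta(s)\big)V_\theta(s)+\frac\gamma2\sum_{s,s'}W(s,s')V_\theta(s)V_\theta(s').\tag{1}$$

Maei et al. (2009) minimize the squared norm of the projection of the Bellman error onto the span of the partial derivatives of $V_\theta$. With $+$ denoting the pseudoinverse, this objective is

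$$J(\theta)=\mathbb E[\delta\phi]^\top\,\mathbb E[\phi\phi^\top]^{+}\,\mathbb E[\delta\phi].$$

Their algorithms keep auxiliary weights $w_k$. Writing $u_k=\phi_k^\top w_k$ and $e_k=\delta_k-u_k$, the updates are

$$\Delta w_k=\beta_ke_k\phi_k,\qquad \Delta\theta_k=\alpha_k\big\{(\phi_k-\gamma\phi'_k)u_k+\iota e_k\phi_k-e_k\nabla^2V_{\theta_k}(s_k)w_k\big\}.\tag{2}$$

Here $\iota=0$ gives nonlinear GTD2 and $\iota=1$ gives nonlinear TDC. The original algorithms also project $\theta_k$ onto a compact set. Our iterates will stay in a fixed compact set without projection, so the results hold equally with projection onto any set containing it.

When $\mathbb E[\phi\phi^\top]$ is uniformly nonsingular, $w_k$ tracks $\mathbb E[\phi\phi^\top]^{-1}\mathbb E[\delta\phi]$, and the limit paths of $\theta_k$ solve $\dot\theta=-\frac12\nabla J$. The convergence guarantees rest on this fact.

## 4 Gradient TD learning near a loss of rank

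Let $\sigma$ be the GELU activation $t\,\mathcal N(t)$, where $\mathcal N$ is the normal distribution function (Hendrycks & Gimpel, 2016), or the SiLU activation $t/(1+e^{-t})$ (Elfwing et al., 2018). A *single neuron* is an approximator $V_\theta(s)=\sigma(\theta^\top f(s))$ with fixed features $f(s)$. All its weights are trained.

To specify the target dynamics, let $p\ge2$ and let $B:\mathbb R^p\to\mathbb R$ be smooth. Assume that $\Omega=\{B\le1\}$ is compact and that $X=\{B\le0\}$ has nonempty interior. Let $F$ be a smooth vector field with $\nabla B^\top F<0$ on $\{0\le B\le1\}$. Every compact smooth region on whose boundary $F$ points strictly inward can be written in this way. After a translation, we may assume $\Omega\subset(0,\infty)^p$.

**Theorem 1** (Arbitrary dynamics). *Fix either algorithm, a discount factor $\gamma\in(0,1)$ and a tolerance $\kappa>0$. Let $q=2p-2$. There exist a finite chain satisfying A1, rewards, a single neuron with weights $\theta=(x,y)\in\mathbb R^p\times\mathbb R^q$, and constants $c,r>0$ and $y_*\in\mathbb R$ with the following property. Take any step sizes satisfying A2, and start from $w=0$, $x\in X$ and $0<|y^j-y_*|<r$ for all $j$. Then, with high probability:*

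*(a) $\theta_k$ stays in $\Omega\times[y_*-1,y_*+1]^q$, and $y_k^j\to y_*$ for all $j$;*

*(b) $\Delta x_k=O(\alpha_k)$, and every limit path of $x_k$ lies in $X$ and satisfies $|\dot x-cF(x)|\le c\kappa$.*

*Moreover, $|\frac12\,\partial J/\partial x^1+cF^1(x)|\le c\kappa$ in a neighborhood of $X\times\{y_*\}^q$.*

The constant $c$ only fixes the unit of time. Neither the problem nor the set of initial points depends on the step sizes. The proof is in Section 6.

**Corollary 1** (A perpetual cycle). *For either algorithm and every $\gamma\in(0,1)$, there are an on-policy problem, a single neuron with four weights, and an open set of initial weights such that, under A2 and with high probability, $\theta_k$ is bounded and revolves forever. Some of its accumulation points are not stationary points of $J$.*

*Proof.* Take $p=2$ and $\kappa=1/10$. With $\tilde x=x-(3,3)$, let

$$F=(-\tilde x^2,\tilde x^1)+(1-|\tilde x|^2)\tilde x,\qquad B=8(|\tilde x|^2-1)^2-1.$$

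Then $\nabla B^\top F=-32(|\tilde x|^2-1)^2|\tilde x|^2$, so Theorem 1 applies. On $X$ we have $|\tilde x|\ge0.8$, so every limit path has angular velocity at least $7c/8$. At each crossing of $\tilde x^1=0$ we have $|F^1|\ge0.8$, and hence $|\partial J/\partial x^1|>c$. $\square$

We deduce Theorem 1 from a result about a class of approximators that we call *fold models*. The parameters are $\theta=(x,y)\in\mathbb R^p\times\mathbb R^q$, and the auxiliary weights split correspondingly as $w=(\nu,\omega)$. There are $q$ *fold states* $j=1,\dots,q$, with

$$V_\theta(j)=\psi(y^j),\qquad \psi(y)=\psi_1(\sqrt K\,y).$$

Here $\psi_1$ is smooth, $\psi_1'(0)=0$, $\psi_1''(0)=1$, and $K>0$ is a scale parameter. We require $P(j,j)=\frac12$ and allow no transitions between distinct fold states. The remaining states are *regular*: their values are smooth functions of $x$ alone.

Let $d_j=d(j)$ and $\lambda=1-\gamma/2-\iota$, which is nonzero. Evaluating expectations at $y=0$, define the following functions of $x$, none of which depends on $K$:

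$$G=\mathbb E[\nabla_xV\,\nabla_xV^\top],\qquad g=\mathbb E[\delta\,\nabla_xV],\qquad \nu^*=G^{-1}g,\qquad U=\tfrac12g^\top G^{-1}g,$$

$$m_j=\mathbb E[\delta\mid s=j],\qquad \zeta_j=(\nabla m_j^\top\nu^*-\iota m_j)/\lambda.$$

The full Gram matrix is block diagonal, with blocks $G$ and $d_j\psi'(y^j)^2$. Thus, for small $y$,

$$\tfrac12J=U+\tfrac12\sum_{j:\,y^j\ne0}d_jm_j^2+O(|y|),\tag{3}$$

and the same estimate holds after differentiating in $x$. The Bellman error of state $j$ counts fully when $y^j\ne0$ and not at all when $y^j=0$.

Let $M_j$ be a number strictly larger than $|\delta|$ on all transitions out of $j$, for $x\in\Omega$ and $y=0$. Let $L_j=\max_\Omega|\nabla B^\top\nabla m_j|$.

**Assumption A3** On $\Omega$, the matrix $G$ is positive definite, $\lambda m_j<0$, and $0<\zeta_j/m_j<1$. On $\{B=1\}$, we have $\nabla B^\top\nabla U>\sum_jd_jM_jL_j$.

It remains to define the amplitude of the oscillation. Near zero, let

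$$\eta(y)=\operatorname{sgn}(y)\Big(2\int_0^y\frac{\psi'(t)}{\psi''(t)}\,dt\Big)^{1/2}.$$

This is a smooth change of coordinate with $\eta'(0)=1$, and it is the identity when $\psi$ is quadratic. Put

$$\xi_k^j=\frac{\eta(y_k^j)}{\sqrt{\epsilon_k}}+\mathrm i\,\omega_k^j\in\mathbb C,\qquad I_k^j=\frac K2\sqrt{\epsilon_k}\,|\xi_k^j|^2.$$

Finally, let $\Theta(t)=1-\sqrt{1-t^2}$ for $0\le t\le1$.

**Theorem 2** (The limiting equation). *Consider a fold model satisfying A1 and A3. There are constants $K_0,C_0$ such that, for each $K\ge K_0$, some $r>0$ has the following property. Take any step sizes satisfying A2, and start from $w=0$, $x\in X$ and $0<|y^j|<r$ for all $j$. Then, with high probability:*

*(a) $x_k\in\Omega$ and $|y_k^j|\le1$ for all $k$, while $y_k=O(\epsilon_k^{1/4})$ and $\limsup_k\epsilon_k^{1/4}|\omega_k^j|>0$;*

*(b) $(x_k,I_k)$ is bounded, has increments $O(\alpha_k)$, and each of its limit paths satisfies $0<I^j<|m_j(x)|$ and*

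$$\dot x=-\nabla U-\sum_jd_j\,\Theta\Big(\frac{I^j}{|m_j|}\Big)m_j\nabla m_j,\qquad \dot I^j=Kd_j|\lambda m_j|\,I^j\Big[\frac{\zeta_j}{m_j}-\Theta\Big(\frac{I^j}{|m_j|}\Big)\Big];\tag{4}$$

*(c) each limit path satisfies $|\dot x-F_0(x)|\le C_0/K$, where $F_0=-\nabla U-\sum_jd_j\zeta_j\nabla m_j$.*

Comparing (4) with (3), the algorithm counts a fraction $\Theta$ of the Bellman error of state $j$. This fraction is an additional state variable, which survives even though $y_k\to0$. The second equation drives it toward $\zeta_j/m_j$. That target varies with $x$, so $F_0$ need not be a gradient.

## 5 Asymptotic Analysis

When discussing one fold state we omit $j$, and we often omit $k$. Let $z=\psi'(y)\omega$, $\chi=\mathbf 1\{s_k=j\}$ and $\chi'=\mathbf 1\{s'_k=j\}$. For this state, (2) reads

$$\Delta\omega=\beta\chi e\,\psi'(y),\qquad \Delta y=-\alpha\chi e\,\psi''(y)\omega+\alpha\psi'(y)\,b,\tag{5}$$

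where $b=\chi z+\iota\chi e-\gamma\chi'u$. Let $D_k=|\nu_k-\nu^*(x_k)|+|y_k|$, where $|y_k|$ is the norm of the whole vector.

**Lemma 1.** *Uniformly over $x\in\Omega$, bounded $y$ and $\nu$, and all $\omega$,*

$$\mathbb E_k\Delta\nu=-\beta\,[G(\nu-\nu^*)+O(|y|)],\qquad \mathbb E_k\Delta x=-\alpha\Big[\nabla U+\sum_jd_jz^j\nabla m_j+O(D)\Big],$$

$$\bar e:=\mathbb E_k[\chi e]=d_j(m_j-z)+O(|y|),\qquad \bar b:=\mathbb E_kb=d_j\lambda(z-\zeta_j)+O(D).$$

*Proof.* The formulas for $\Delta\nu$ and $\bar e$ follow from the definitions. Transitions out of regular states do not involve $\omega$. At $y=0$ they contribute

$$-\nabla_x\big(\nu^\top g-\tfrac12\nu^\top G\nu\big)+\iota(g-G\nu)$$

to $\mathbb E_k\Delta x/\alpha$, with $\nu$ held fixed in the derivative. At $\nu=\nu^*$ this equals $-\nabla U$. Transitions out of $j$ contribute $-d_jz^j\nabla m_j$, because $\nabla m_j=\gamma\sum_sP(j,s)\nabla_xV(s)$.

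Finally, reversibility gives $\gamma\,\mathbb E_k[\chi'u]=d_j(\gamma z/2+\nabla m_j^\top\nu)$. Hence $\bar b=d_j(\lambda z+\iota m_j-\nabla m_j^\top\nu)+O(|y|)$, which is the last claim. $\square$

*Proof of Theorem 2.* By A3, the minimum $c_0$ of $d_j|\lambda|(|m_j|-|\zeta_j|)$ over $j$ and $\Omega$ is positive. Take $K\ge16/c_0$. Define

$$a(y)=\psi'(y)/\eta(y)=\eta'(y)\psi''(y),$$

a smooth function with $a(0)=K$. Fix $\rho_1\le\frac14$ so small that, on the interval around zero where $|\eta|\le2\rho_1$, we have $\frac12\le\eta'\le2$, $K/2\le a\le2K$, and $|\delta|\le M_j$ on transitions out of $j$.

Write $\varphi=\arg\xi$ and $\rho=\sqrt\epsilon\,|\xi|$. Then

$$\rho^2=\eta^2+\epsilon\omega^2=\tfrac2K\sqrt\epsilon\,I,\qquad z=\tfrac aK\,I\sin2\varphi.\tag{6}$$

We will choose $\rho_0\le\rho_1$ small, set $r=\rho_0/4$, and then let $k_0$ be large. Let $T$ be the first index at which $x_k\notin\Omega$, or some $\rho_k^j>\rho_0$, or

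$$Y_k:=|\nu_k-\nu^*(x_k)|^2>1+\max_\Omega|\nu^*|^2.$$

All increment estimates below are for $k<T$. Unless stated otherwise, their constants may depend on the model, including $K$, but not on $\rho_0$, $k_0$ or the initial point. Since $\sqrt\epsilon|z|\le K\rho^2$, we have $u=O(\epsilon^{-1/2})$. Therefore

$$\Delta\nu=O(\beta),\qquad\Delta x=O(\beta\sqrt\epsilon),\qquad\Delta y=O(\beta\rho).$$

We may also assume $\ell_k\le2\alpha_k$.

Call a sequence $A_k$ *negligible* if

$$\sup_{N\le l\le l'\le T}\Big|\sum_{k=l}^{l'-1}A_k\Big|\longrightarrow0\quad\text{in probability as }N\to\infty,$$

uniformly over large $k_0\le N$ and over initial points. We write $\simeq$ and $\lesssim$ for equality and inequality up to negligible sequences. Three rules suffice:

- Sequences of order $\beta_k^2$ or $\sqrt{\epsilon_k}\,\ell_k$ are negligible, since both series converge.
- If $A_k=O(\beta_k)$, then $A_k\simeq\mathbb E_kA_k$, by Doob's inequality.
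- If $H_k$ is bounded, then $\sqrt{\epsilon_k}\,\Delta H_k\simeq0$, by summation by parts.

Taking $N=k_0$ shows that all partial sums of a negligible sequence are simultaneously small with high probability. In Steps 1, 3 and 4 we denote such errors by $o(1)$. For fixed $k_0$, the supremum is monotone in $N$ and so tends to zero almost surely. This is what Steps 5 and 6 use.

**Step 1: the regular auxiliary weights.** By Lemma 1 and the positive definiteness of $G$, there are $c_1,C_1>0$ with

$$\Delta Y\lesssim\beta\,\big(-c_1Y+C_1|y|^2+C_1\sqrt\epsilon\,\big).\tag{7}$$

For large $k_0$, the last two terms in parentheses total at most $C_2\rho_0^2$. Summing from the last time that $Y<2C_2\rho_0^2/c_1$, or from $k_0$ if there is no such time, gives for $k\le T$

$$Y_k\le\max\Big\{Y_{k_0}-C_2\rho_0^2\sum_{l=k_0}^{k-1}\beta_l,\ \ 2C_2\rho_0^2/c_1\Big\}+o(1).$$

So, with high probability, $Y$ does not trigger $T$. Moreover, $D_k=O(\rho_0)$ from a deterministic index $k_1$ on, where $\sum_{k_0\le k<k_1}\beta_k=O(\rho_0^{-2})$. Since $\epsilon_{k_0}\to0$,

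$$\sum_{k_0\le k<k_1}\alpha_k=o(1).\tag{8}$$

**Step 2: polar coordinates.** Let $\Lambda=\alpha a\eta'b+\ell$. By (5) and Taylor's formula for $\eta$,

$$\Delta\xi=\mathrm i\sqrt{\alpha\beta}\,a\chi e\,\xi+\Lambda\operatorname{Re}\xi+O(\beta^2|\xi|).$$

The right side is $O(\beta|\xi|)$, so $\xi$ never vanishes. Taking logarithms,

$$\Delta\log|\xi|=\Lambda\cos^2\varphi+O(\beta^2),\qquad \Delta\varphi=\sqrt{\alpha\beta}\,a\chi e-\Lambda\sin\varphi\cos\varphi+O(\beta^2).\tag{9}$$

Thus the phase moves on the intermediate timescale $\sqrt{\alpha\beta}$.

Let $H(\rho,\varphi)$ be smooth and $2\pi$-periodic in $\varphi$. Expand the negligible sequence $\sqrt\epsilon\,\Delta H$, using (9) and $\Delta\log\rho=\Delta\log|\xi|-\ell$. This gives

$$\alpha a\chi e\,H_\varphi+\sqrt\epsilon\,\Lambda\,\big(\rho H_\rho\cos^2\varphi-H_\varphi\sin\varphi\cos\varphi\big)\simeq0.$$

Distinct fold states are not adjacent, so $b=O(1+|z|)$ and $\sqrt\epsilon\,\Lambda=O(\alpha(\sqrt\epsilon+\rho^2))$. Hence

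$$\alpha a\bar e\,H_\varphi\simeq O\Big(\alpha\,(\sqrt\epsilon+\rho^2)\,\big(|H_\varphi|+\cos^2\varphi\big)\Big).\tag{10}$$

**Step 3: the singular set attracts.** By Lemma 1 and A3, $\bar b\le-\lambda\bar e-c_0+O(D)$. Since $a\eta'c_0\ge4$ and $\ell\le2\alpha$, equation (9) gives

$$\Delta\log|\xi|\lesssim-\alpha a\eta'\lambda\bar e\cos^2\varphi+\alpha\cos^2\varphi\,\big(-2+O(D)\big).$$

The first term has no fixed sign. We use (10) to move it to phases where its sign is known.

Let $\Xi(\varphi)\ge0$ be a smooth periodic function with integral one, supported where $\operatorname{sgn}(m)\sin2\varphi\ge\frac12$. Regard $\eta'$ as a function of $\eta=\rho\cos\varphi$, and set $A(\rho)=\int_0^{2\pi}\eta'\cos^2\varphi\,d\varphi>0$. There is a smooth periodic $H$ with

$$H_\varphi=\lambda\big(\eta'\cos^2\varphi-A(\rho)\,\Xi(\varphi)\big).$$

On the support of $\Xi$ we have $\cos^2\varphi\ge1/16$, so $H_\varphi=O(\cos^2\varphi)$. Adding (10) yields

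$$\Delta\log|\xi|\lesssim-\alpha aA\,\Xi\,\lambda\bar e+\alpha\cos^2\varphi\,\big(-2+O(D+\rho^2+\sqrt\epsilon)\big).\tag{11}$$

For small $\rho_0$, the second term is nonpositive when $k\ge k_1$. By (8), its total before $k_1$ is $o(1)$.

Let $I_0=8\max_{j,\Omega}|m_j|$. If $I\ge I_0$ and $\Xi(\varphi)>0$, then (6) gives $\operatorname{sgn}(m)z\ge2|m|$. As $\lambda m<0$, Lemma 1 then gives $\lambda\bar e>0$ for small $\rho_0$. So the first term in (11) is nonpositive whenever $I\ge I_0$.

Consequently, with high probability, $|\xi|^2$ at most doubles over any stretch of steps on which $I\ge I_0$. It also at most doubles in any single step. Thus, for $k\le T$,

$$I_k\le\max\big\{2I_{k_0}\sqrt{\epsilon_k/\epsilon_{k_0}},\ 4I_0\big\}.\tag{12}$$

Since $\rho_{k_0}\le\rho_0/2$, equation (6) gives $\rho_k^2\le\max\{\rho_0^2/2,\ 8I_0\sqrt{\epsilon_k}/K\}<\rho_0^2$. So $\rho$ does not trigger $T$.

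**Step 4: $x_k$ stays in $\Omega$.** For large $k_0$ we have $\beta\psi'^2\le1$, and (5) gives

$$\Delta(\omega^2)\le\beta\chi\big(2z(\delta-z)+(\delta-z)^2\big)=\beta\chi(\delta^2-z^2).$$

As $\epsilon_k$ decreases, $\Delta(\epsilon\omega^2)\le\alpha\chi(M_j^2-z^2)$. Therefore

$$\alpha d_j|z|\simeq\alpha\chi|z|\le\alpha\chi\,\frac{M_j^2+z^2}{2M_j}\lesssim\alpha d_jM_j-\frac{\Delta(\epsilon\omega^2)}{2M_j}.$$

Put $\tilde B_k=B(x_k)+\sum_jL_j\epsilon_k(\omega_k^j)^2/(2M_j)$, which is $B(x_k)+O(\rho_0^2)$. By Lemma 1,

$$\Delta\tilde B\lesssim\alpha\Big(-\nabla B^\top\nabla U+\sum_jd_jM_jL_j+O(D)\Big).$$

By A3 there is an $h\in(0,1)$, independent of small $\rho_0$, such that the right side is negative when $B(x_k)\ge1-h$ and $k\ge k_1$. Summing from the last time that $B<1-h$, and using (8), gives $B(x_k)\le1-h+O(\rho_0^2)+o(1)<1$ for $k\le T$.

We have shown that, with high probability, $T=\infty$ and (12) holds for all $k$. Fix $k_0$ and work on this event from now on.

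**Step 5: averaging.** By (12), eventually $I_k\le4I_0$. Hence $y_k=O(\epsilon_k^{1/4})$ and $z_k$ is bounded. Equation (7) now gives $D_k\to0$. The increments of $x_k$, $I_k$ and $\log I_k$ are $O(\alpha_k)$.

Take any $t_i\to\infty$. Along a subsequence, the shifted interpolations of $x$, of $I$, and of $\log I$ minus its value at $t_i$ converge locally uniformly. Along a further subsequence, the occupation measures of shifted time and phase converge weakly on bounded time intervals to $dt\,\mu_t(d\varphi)$, where each $\mu_t$ is a probability measure. We allow for now that $I\equiv0$ in the limit. In that case $\frac d{dt}\log I$ refers to the limit of the increments.

By Lemma 1, (6), (9) and the identity $\Delta\log I=2\Delta\log|\xi|-\ell$, for almost every $t$ we have

$$\dot x=-\nabla U-\sum_jd_j\bar z^j\nabla m_j,\qquad\text{where }\ \bar z=\int I\sin2\varphi\,d\mu_t,\tag{13}$$

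$$\frac d{dt}\log I=\int\big[2Kd_j\lambda\,(I\sin2\varphi-\zeta)\cos^2\varphi+L\cos2\varphi\big]\,d\mu_t.\tag{14}$$

Applying (10) to a countable $C^1$-dense family of functions $H(\varphi)$ gives $\int(m-I\sin2\varphi)H'\,d\mu_t=0$ for all smooth periodic $H$. Thus the signed measure $(m-I\sin2\varphi)\mu_t$ is a constant multiple of Lebesgue measure. This is the invariance condition for the phase equation of Adler (1946), and there are two cases.

*Case $I<|m|$.* Normalization forces

$$\mu_t(d\varphi)=\frac{\sqrt{m^2-I^2}}{2\pi\,|m-I\sin2\varphi|}\,d\varphi,\qquad\text{so}\qquad\bar z=m\,\Theta(I/|m|).$$

This measure is invariant under $\varphi\mapsto\pi/2-\varphi$, which preserves $\sin2\varphi$ and changes the sign of $\cos2\varphi$. Since $2\cos^2\varphi=1+\cos2\varphi$, equation (14) becomes

$$\frac d{dt}\log I=Kd_j\lambda(\bar z-\zeta)=Kd_j|\lambda m|\big[\zeta/m-\Theta(I/|m|)\big].\tag{15}$$

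*Case $I\ge|m|$.* The function $1/|m-I\sin2\varphi|$ is not integrable, so the constant multiple is zero. Hence $\mu_t$ is supported where $I\sin2\varphi=m$, and $\bar z=m$. On that support, $2\cos^2\varphi\ge\frac12\sin^22\varphi\ge m^2/(32I_0^2)$. Thus

$$\frac d{dt}\log I\le-\frac{Kc_0m^2}{32I_0^2}+1.\tag{16}$$

**Step 6: the amplitude is pinned.** The right side of (15) vanishes at

$$I^*(x)=\sqrt{m^2-(m-\zeta)^2}.$$

By A3, $I^*$ is smooth and $0<I^*<|m|$ on $\Omega$. Let $Z=\log(I/I^*(x))$. In both cases above $|\bar z|\le|m|$, so (13) bounds $|\dot x|$ independently of $K$. Since $\Theta'>0$ on $(0,1)$, equations (15) and (16) give

$$\operatorname{sgn}(Z)\,\dot Z\le-c_3K\min\{|Z|,1\}+C_3,$$

with $c_3,C_3>0$ independent of $K$. This includes the case $I\equiv0$, where $Z=-\infty$ and $\dot Z$ refers to increments.

Let $C_4=(C_3+1)/c_3$ and take $K\ge C_4$. Then $Z$ moves toward zero at speed at least one whenever $|Z|\ge C_4/K$. The sequence $t_i$ was arbitrary, so the interpolation $\bar Z$ of the actual iterates satisfies

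$$|\bar Z(t+1)|\le\max\{|\bar Z(t)|-1,\ C_4/K\}+o(1)\qquad(t\to\infty).$$

Hence $\limsup_k|Z_k|\le C_4/K$. For $K$ above a threshold $K_0$, every limit path therefore has $0<I<|m|$, and (13) and (15) give (b). Also $\bar z=\zeta+O(1/K)$, with a constant independent of $K$, which gives (c). Finally, $\sqrt\epsilon\,\omega^2=(2I/K)\sin^2\varphi$ and $\int\sin^2\varphi\,d\mu_t=\frac12$. This gives the last assertion of (a). $\square$

## 6 Construction with a single neuron

We use the following properties of the two activations. Both are analytic, with $\sigma(0)=0$ and $\sigma'(0)=\frac12$. All their Taylor coefficients of positive even order are nonzero, as the series for $\mathcal N$ and for $\tanh$ show.

Both also have a point $t_*$ with $\sigma'(t_*)=0<\sigma''(t_*)$. For GELU, $\sigma''=(2-t^2)\mathcal N'(t)$ and $\sigma'(-\infty)=0$, so $\sigma'$ has such a zero in $(-\sqrt2,0)$. SiLU attains a minimum on the negative axis, and differentiation gives $\sigma''(t_*)=1/(1+e^{-t_*})$ there.

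Fix a compact box $\mathcal B\subset(0,\infty)^p$ with $\Omega$ in its interior. Let $\mathcal R$ be the span of the functions $x\mapsto\sigma(v^\top x)$, $v\in\mathbb R^p$. Let $\mathcal R_+$ be the cone of their nonnegative combinations.

**Lemma 2.** *The space $\mathcal R=\mathcal R_+-\mathcal R_+$ is dense in $C^2(\mathcal B)$. The closure of $\mathcal R_+$ contains every linear function.*

*Proof.* We adapt a standard argument (see Pinkus, 1999) to the absence of a bias. Differentiating $\sigma(tv^\top x)$ in $t$ at zero shows that the closure of $\mathcal R$ contains $(v^\top x)^{2i}$ for all $i\ge1$. It therefore contains all homogeneous polynomials of positive even degree. In particular, it contains $(x^1)^2$ times any polynomial in the squared coordinates. These functions are dense, because squaring the coordinates is a diffeomorphism on $\mathcal B$ and $x^1>0$ there. The second claim follows from $2\sigma(tv^\top x)/t\to v^\top x$ as $t\downarrow0$. $\square$

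*Proof of Theorem 1.* Decrease $\kappa$, if necessary, so that $\nabla B^\top F+\kappa|\nabla B|<0$ on $\{0\le B\le1\}$. We build a fold model whose field $F_0$ approximates a multiple of $F$ on $X$. Let $\mathbf e_i$ denote the coordinate vectors.

**Step 1: decomposing the field.** Choose a smooth $U_0$ with $\partial_1U_0=-F^1$. Then

$$F=-\nabla U_0-\sum_{i=2}^p\tilde F^i\,\mathbf e_i$$

for smooth functions $\tilde F^i$. Index the $q=2p-2$ fold states by $j=(i,\pm)$, with $2\le i\le p$.

By Lemma 2, choose $A_{i,\pm}\in\mathcal R_+$ such that $\partial_1(A_{i,+}-A_{i,-})/\lambda$ is within $\kappa/(4p)$ of $\tilde F^i$ on $\mathcal B$. Choose a constant $\hat m$ with $\lambda\hat m<0$ and $|\hat m|>2\max_{j,\mathcal B}|\partial_1A_j/\lambda|$. For small $\mu>0$, Lemma 2 provides $n_j\in\mathcal R_+$ within $\mu^2$, in $C^2(\mathcal B)$, of

$$\pm x^i+\mu\big(A_j+(\iota+\lambda/2)\,\hat m\,x^1\big).$$

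Define $\hat\zeta_j=(\partial_1n_j/\mu-\iota\hat m)/\lambda$. Then

$$\nabla n_j=\pm\mathbf e_i+O(\mu),\qquad\hat\zeta_j=\hat m/2+\partial_1A_j/\lambda+O(\mu).$$

In $\sum_j\hat\zeta_j\nabla n_j$, the terms $\pm\hat m\mathbf e_i/2$ cancel in pairs. We can therefore fix $\mu$ so small that, on $\mathcal B$,

$$0<\frac{\hat\zeta_j}{\hat m}<1,\qquad\Big|F+\nabla U_0+\sum_j\hat\zeta_j\nabla n_j\Big|<\frac\kappa2,\qquad\sum_j|\hat m\,\partial_1n_j|<\frac\kappa2.\tag{17}$$

Let $U_1=U_0+\Psi(B)$, where $\Psi$ is smooth, nondecreasing and zero on $(-\infty,0]$. Since $\nabla B\ne0$ on $\{B=1\}$, we can take $\Psi'(1)$ so large that

$$\nabla B^\top\nabla U_1>|\hat m|\sum_j\max_\Omega|\nabla B^\top\nabla n_j|\qquad\text{on }\{B=1\}.\tag{18}$$

**Step 2: the chain.** We specify unnormalized symmetric weights $W$, with $d(s)=\sum_{s'}W(s,s')$. Normalizing at the end multiplies $G$, $g$, $U$, $d_j$, $J$ and $F_0$ by one constant $c>0$. It leaves $m_j$, $\zeta_j$ and the validity of A3 unchanged.

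A regular state with value $\sigma(v^\top x)$ receives the feature vector $(v,0)$. Fold state $j$ receives $\sqrt{K/\sigma''(t_*)}$ times the coordinate vector of $y^j$. Translating each $y^j$ by $y_*=t_*\sqrt{\sigma''(t_*)/K}$, which commutes with (2), turns the neuron into a fold model.

Write $n_j=\sum_sc_{js}\,\sigma(v_{js}^\top x)$ with $c_{js}>0$, and create one regular state for each term. Let $S_j=\sum_sc_{js}$ and $\gamma_j=\gamma/(2S_j)$. For a small parameter $t>0$, set

$$d_j=\frac t{\mu\gamma_j^2},\qquad W(j,j)=\frac{d_j}2,\qquad W(j,s)=\frac{d_jc_{js}}{2S_j},\qquad R(j)=\frac{\mu\gamma_j\hat m}t.$$

Then $m_j=R(j)+\gamma_jn_j-(1-\gamma/2)\sigma(t_*)$, and we may take $M_j=|R(j)|+O(1)$ as $t\to0$.

Add $p$ further regular states, with values $\sigma(tx^i)$ and self-loops of weight $4/t^2$. The Gram matrix is now

$$G=\operatorname{diag}\big(4\sigma'(tx^i)^2\big)+t\,G_1(x),$$

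where $G_1$ does not depend on $t$. This expression is smooth in $(t,x)$ and equals the identity at $t=0$.

**Step 3: choosing $g$.** We want $\nu^*$ to be large in the direction $\mathbf e_1$ while $\nabla U$ stays close to $\nabla U_1$. Consider $g=\nabla\Phi$, with $\Phi=x^1/t+\Phi_0+t\Phi_1$. Taylor expansion in $t$ gives, in $C^1(\mathcal B)$,

$$t^2U=\tfrac12+t\,(\partial_1\Phi_0+E_0)+t^2(\partial_1\Phi_1+E_1)+O(t^3).$$

Here $E_0$ is a smooth function that involves neither $\Phi_0$ nor $\Phi_1$, and $E_1$ does not involve $\Phi_1$. Integrating in $x^1$, solve $\partial_1\Phi_0=-E_0$ and then $\partial_1\Phi_1=U_1-E_1$.

With this $g$, the following limits hold uniformly on $\mathcal B$ as $t\to0$:

$$\nabla U\to\nabla U_1,\qquad t\nu^*\to\mathbf e_1,\qquad tm_j\to\mu\gamma_j\hat m,\qquad t\zeta_j\to\mu\gamma_j\hat\zeta_j.$$

Since $d_j\nabla m_j=t\nabla n_j/(\mu\gamma_j)$, it follows that

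$$d_j\zeta_j\nabla m_j\to\hat\zeta_j\nabla n_j,\qquad d_jm_j\nabla m_j\to\hat m\nabla n_j,\qquad d_jM_jL_j\to|\hat m|\max_\Omega|\nabla B^\top\nabla n_j|.$$

By (17) and (18), we can fix $t$ so small that A3 holds and

$$|F_0-F+\Psi'(B)\nabla B|<\kappa\ \text{ on }\Omega,\qquad|\partial_1U+F^1|+\sum_j|d_jm_j\partial_1m_j|<\kappa\ \text{ on }X.\tag{19}$$

These strict inequalities, and those of A3, persist under small $C^1$ perturbations of $g$ and $G$.

**Step 4: the rewards.** By (1), $g=\nabla_x\mathcal E$ at $y=0$. Give reward zero to the regular states created so far, and let $\mathcal E_0(x)$ be the resulting value of (1). By Lemma 2, approximate $\Phi-\mathcal E_0$ in $C^2(\mathcal B)$ by a sum $\sum_sb_s\,\sigma(v_s^\top x)$. Create one new regular state for each term.

Add a small weight $t'>0$ to $W(s,s')$ for every pair of regular states, and give each new state the reward $b_s/d(s)$. The chain is now irreducible and reversible, and $d_j$, $m_j$ and $M_j$ are unchanged. As $t'\to0$, the Gram matrix tends in $C^1$ to that of Step 2, and $\mathcal E$ tends in $C^2$ to $\mathcal E_0+\sum_sb_s\sigma(v_s^\top x)$. So A3 and (19) hold for the actual model once the approximation is close enough and $t'$ is small enough.

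**Step 5: conclusion.** Normalize $W$, which determines $c$, and apply Theorem 2. This gives (a) and $\Delta x_k=O(\alpha_k)$. For large $K$, the first inequality in (19) shows that every limit path lies in $\Omega$ and satisfies

$$\big|\dot x-c\,(F-\Psi'(B)\nabla B)\big|\le c\kappa.$$

Along such a path, $B$ decreases at a rate bounded away from zero while $0\le B\le1$. If $B$ were ever positive, following the path backward in time would lead out of $\Omega$. Hence the path lies in $X$, where $\Psi'(B)=0$, and (b) follows. The assertion about $J$ follows from (3) and the second inequality in (19). $\square$

In this example the determinant of the Gram matrix is analytic in $\theta$ and not identically zero, so nonsingularity fails only on a null set. The features span the parameter space. Replacing $\sigma$ by the logistic function, which Maei et al. (2009) used for computer Go, would therefore make the Gram matrix nonsingular everywhere, and their theorems would apply. Note also that the cycle of Corollary 1 is visible in the predictions, since some states have the values $\sigma(tx^i)$ and $\sigma$ is strictly increasing on the positive axis.

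## 7 Conclusions and future work

Smoothness of the approximator does not make nonlinear GTD2 or TDC converge. A loss of rank on a null set can attract the iterates and replace the gradient flow by the larger system (4), whose slow motion can approximate any vector field. Sending the step-size ratio to zero does not remove the effect: the oscillation of $y_k$ shrinks like $\epsilon_k^{1/4}$, that of $\omega_k$ grows like $\epsilon_k^{-1/4}$, and the other weights respond to their product.

These are worst-case results. The construction uses large rewards and a very uneven stationary distribution, and it does not say how often the effect occurs in trained networks. It also needs $w_k$ to be unbounded, so it does not apply to variants that project or penalize the auxiliary weights (Wang et al., 2021; Ghiassian et al., 2020). This gives a reason to use such safeguards beyond ease of analysis. Natural next steps are to extend (4) to the singularities at which hidden units merge or switch off, and to determine how quickly a penalty on $w_k$ may be removed without losing convergence.
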